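\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newproof{proof}{Proof}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\begin{frontmatter}

\title{When Monotonicity Matters in the $k$-Submodular Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An efficient algorithm for the $k$-submodular cover problem, $k\ge2$, can promise only a fraction of the utility threshold $\tau$. We show that the best fraction depends on the monotonicity of the utility function if and only if $k\le4$. The same holds for the best ratio in unconstrained $k$-submodular maximization, where $k=3$ and $k=4$ were the remaining cases. For these two values, neither the known algorithm nor the known hardness bound is tight. Reaching utility $0.57\tau<\frac{k}{2k-1}\tau$ takes exponentially many queries at any cost. On the other hand, a one-pass algorithm with constant cost ratio exceeds the fraction $(\sqrt{17}-3)/2\approx0.5616$, which was the best known even offline and without costs.
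\end{abstract}

\end{frontmatter}

\section{Introduction}

A $k$-submodular function assigns a value to each way of selecting elements from a ground set and giving each of them one of $k$ labels. These functions were introduced by Huber and Kolmogorov \cite{HK}. They model diminishing returns when the selected objects have types, as in influence maximization with $k$ topics and placement of $k$ kinds of sensors \cite{OY}.

Unconstrained $k$-submodular maximization (U$k$-SM) is now understood for almost every $k$. Following Ward and \v{Z}ivn\'y \cite{WZ}, Iwata et al.\ \cite{ITY} obtained the ratio $\frac{k}{2k-1}$ for monotone functions and $\frac12$ in general. The latter is optimal for $k=2$. Chen \cite{Chen} recently proved that $\frac k{2k-1}$ is optimal for monotone functions. For non-monotone functions and $k=3$, Oshima \cite{Oshima} obtained
\[
\sigma=\frac{\sqrt{17}-3}{2}=0.56155\ldots,
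\]
and showed that the standard analysis of randomized greedy algorithms cannot give more. Up to an arbitrarily small loss, Aggarwal \cite{Agg} obtained $\sigma$ for $k=4$ and $\frac{k}{2k-1}$ for all $k\ge5$. For $k=3,4$ the optimal ratio was thus known to lie in $[\sigma,\frac k{2k-1}]$, and it was open whether non-monotone functions are harder than monotone ones.

We study this question together with its counterpart for the weighted $k$-submodular cover problem ($k$-SC).

\begin{definition}
\rm An instance of $k$-SC consists of a ground set $\X$, positive costs $w(e)$ for $e\in\X$, a $k$-submodular utility function $g$, and a threshold $0<\tau\le\max g$. The task is to minimize the total cost $w(\bx)$ of the selected elements subject to $g(\bx)\ge\tau$. An algorithm is \emph{$(\alpha,\beta)$-bicriteria} if, with probability at least $2/3$, its output costs at most $\alpha$ times the optimum and has utility at least $\beta\tau$.
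\end{definition}

For $k=1$, streaming bicriteria algorithms were given by Norouzi-Fard et al.\ \cite{NF} in the monotone case and by Crawford \cite{Craw} in general. Wang et al.\ \cite{Wang} gave one-pass algorithms for $k$-SC with $\alpha=O(1/\epsilon)$. Their utility fraction is $\frac{1-\epsilon}2$ for monotone functions but $\frac{1-\epsilon}3$ otherwise, and they asked how to close the gap between the latter and the ratio for U$k$-SM. Offline, the knapsack algorithm of Chen et al.\ \cite{CCG} yields $\beta$ close to $\frac12$ after guessing the optimal cost. See \cite{NTGP} for fast algorithms with unit costs.

\textbf{Our Contribution}. Let $\beta_k$ be the supremum of all $\beta$ for which $k$-SC has a polynomial-time $(\alpha,\beta)$-bicriteria algorithm with constant $\alpha$. Let $\rho_k$ be the supremum of the expected ratios attainable for U$k$-SM in polynomial time. Our main result is that
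\[
\sigma<\beta_k=\rho_k\le0.57<\frac{k}{2k-1}\qquad\text{for }k=3,4.
\]
Together with the results above, this shows that monotonicity helps exactly when $k\le4$. The proof has three parts.

Section~\ref{sec:hard} proves the bound $0.57$. It is, to our knowledge, the first oracle bound for any $k\ge3$ that lies below the monotone threshold. Section~\ref{sec:alg} gives a $(\sigma+\delta)$-approximation for U$k$-SM, where $\delta>0$ is an absolute constant. It passes Oshima's barrier by showing that the worst case of a single greedy step cannot persist throughout an instance. Section~\ref{sec:stream} turns any algorithm for U$k$-SM into a one-pass algorithm for $k$-SC with an arbitrarily small loss of utility. This closes the utility gap of \cite{Wang} for every $k$.

We do not determine the exact values of $\beta_3$ and $\beta_4$. The constant $\delta$ comes from a compactness argument, and we do not estimate it.

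\section{Preliminaries}

Let $n=|\X|$ and $[k]=\{1,\dots,k\}$. A \emph{$k$-set} is a map $\bx:\X\to\{0\}\cup[k]$, where $0$ means unselected. Its support is $E(\bx)$, and $\bz$ is the empty $k$-set. We write $\bs\sqsubseteq\bt$ if $\bt$ agrees with $\bs$ on $E(\bs)$. The meet $\bs\sqcap\bt$ keeps the labels on which $\bs$ and $\bt$ agree. The join $\bs\sqcup\bt$ keeps all their labels, except that an element with two different nonzero labels becomes unselected. A function $g$ is \emph{$k$-submodular} if
\[
g(\bs)+g(\bt)\ge g(\bs\sqcap\bt)+g(\bs\sqcup\bt)\quad\text{for all }\bs,\bt,
\]
and \emph{monotone} if $\bs\sqsubseteq\bt$ implies $g(\bs)\le g(\bt)$. For $e\notin E(\bx)$, let $\Delta_{e,i}g(\bx)=g(\bx\sqcup(e,i))-g(\bx)$. We write $\bx_{-e}$ for $\bx$ with $e$ unselected, and $t_+=\max\{t,0\}$.

Utility functions are non-negative, satisfy $g(\bz)=0$, and are given by a value oracle. Algorithms may be randomized, and arithmetic on real numbers takes unit time. We use the following known results.

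\begin{lemma}[\cite{WZ}]\label{lem:WZ}
A function is $k$-submodular if and only if it is \emph{orthant submodular}, meaning $\Delta_{e,i}g(\bs)\ge\Delta_{e,i}g(\bt)$ for $\bs\sqsubseteq\bt$ and $e\notin E(\bt)$, and \emph{pairwise monotone}, meaning $\Delta_{e,i}g(\bs)+\Delta_{e,j}g(\bs)\ge0$ for $i\ne j$ and $e\notin E(\bs)$.
\end{lemma}

In particular, some maximizer of $g$ labels every element.

\begin{theorem}[\cite{Agg,Chen,ITY,WZ}]\label{thm:known}
For every $k\ge2$, the supremum of the polynomial-time ratios for monotone U$k$-SM is $\frac k{2k-1}$. Moreover, $\rho_2=\frac12$, and $\rho_k=\frac k{2k-1}$ for $k\ge5$.
\end{theorem}

\section{An Upper Bound on the Attainable Utility}\label{sec:hard}

Each element of the hard instance has a hidden correct label in $\{1,2\}$. The other of these two labels is wrong, and labels $3,\dots,k$ are neutral. The utility is a function $F(u,z,v)$ of the fractions of correct, wrong and neutral labels.

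Hiding a random labelling is the method of \cite{FMV,ITY,Von}. A function that is linear in $u$ beyond a one-sided cutoff was used by Chen \cite{Chen} in the monotone case. The new difficulty is the neutral label. By pairwise monotonicity, a wrong label can lose only as much as a neutral label gains. We must allow large losses without making neutral labels too useful to the algorithm.

\subsection{The hard function}

For $t,v\ge0$ define
\begin{align*}
\psi(t)&=1-\tfrac49(\tfrac34-t)_++\tfrac4{15}(\tfrac13-t)_+,\\
b(v)&=v+\tfrac{v^2}6-0.2055+\int_0^\infty t^{-1/3}\bigl(1-\psi(t+3v)\bigr)\,dt\\
&=v+\tfrac{v^2}6-0.2055+\tfrac25(\tfrac34-3v)_+^{5/3}-\tfrac6{25}(\tfrac13-3v)_+^{5/3}.
\end{align*}
The function $\psi$ is positive and non-decreasing. We have $b'(v)=1+\frac v3-J(3v)$, where
\[
J(x)=3\int_0^\infty t^{-1/3}\psi'(t+x)\,dt=2(\tfrac34-x)_+^{2/3}-\tfrac65(\tfrac13-x)_+^{2/3}.
\]
For $0<r\le1-v$ put
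\begin{gather*}
Z(r,v)=r^{-1/3}\psi(r+3v),\qquad Y(r,v)=b(v)+\int_0^rZ(t,v)\,dt,\\
W(r,v)=\int_0^vb(t)\,dt+\int_0^rY(t,v)\,dt.
\end{gather*}
Fix $\gamma\in(0,1)$. For $u,z,v\ge0$ with $u+z+v<1$, let
\[
d=(u-z-\gamma)_+,\qquad r=1-u-z-v+d,
\]
so that $0\le d<r\le1-v$, and define
\begin{equation}\label{eq:F}
F(u,z,v)=W(1,0)-W(r,v)+d\,Y(r,v).
\end{equation}

\subsection{Analysis of the hard function}

Subscripts denote partial derivatives. Statements involving $\psi'$ are meant away from its two jumps.

\begin{lemma}\label{lem:num}
For $0<r\le1-v$ the following hold.
\begin{enumerate}
\item[(a)] $b(v)\ge0$, and $b'(v)\le0$ if $v\le\frac19$.
\item[(b)] $Z_r\le0$ and $Z\ge1+\frac v3$.
\item[(c)] $4rZ_r+b'\le0$.
\item[(d)] $W(1,0)<0.5699\,Y(1,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $[0,\frac13)$ we have $\frac34-x\ge\frac94(\frac13-x)$, and hence
\[
J''(x)=\tfrac4{15}(\tfrac13-x)^{-4/3}-\tfrac49(\tfrac34-x)^{-4/3}>0.
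\]
Direct evaluation gives $J(0.24)>1.0297$ and $0.094<J'(0.24)<0.096$. The tangent at $0.24$ therefore exceeds $1+x/9$ at both $x=0$ and $x=\frac13$. So $J(x)\ge1+x/9$ on $[0,\frac13]$, that is, $b'\le0$ on $[0,\frac19]$.

On $[\frac19,1]$ the function $b$ is convex, with $b(\frac18)>10^{-4}$ and $0<b'(\frac18)<0.002$. Thus $b\ge10^{-4}-0.002/72>0$ on this interval, and hence on $[0,1]$.

(b) With $t=r+3v$ we have $-3r^{4/3}Z_r=\psi(t)-3r\psi'(t)$, and
\begin{equation}\label{eq:pieces}
\psi(t)-3r\psi'(t)=
\begin{cases}
\frac{34}{45}+\frac8{45}(t-3r)>0,&t<\frac13,\\
\frac23-\frac89t+4v\ge4v,&\frac13<t<\frac34,\\
1,&t>\frac34.
\end{cases}
\end{equation}
So $Z_r\le0$, and $Z\ge Z(1-v,v)=(1-v)^{-1/3}\ge1+\frac v3$.

(c) By (a) and (b) we may assume $v>\frac19$, so that $t>\frac13$. If $t>\frac34$, then $-4rZ_r=\frac43Z\ge1+\frac v3\ge b'$. Otherwise $v<\frac14$, and (\ref{eq:pieces}) gives $-4rZ_r\ge\frac{16}3v$. In this case $J(3v)\ge2(\frac34-3v)$, so $b'\le\frac{19}3v-\frac12\le\frac{16}3v$.

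(d) We have $Y(1,0)=\frac32-0.2055=1.2945$. Integration by parts gives
\[
Y(1,0)-W(1,0)=\int_0^1t^{2/3}\psi(t)\,dt
=\tfrac35-\tfrac1{10}(\tfrac34)^{8/3}+\tfrac3{50}(\tfrac13)^{8/3}>0.55677.
\]
This exceeds $0.4301\cdot1.2945$. \qed
\end{proof}

\begin{lemma}\label{lem:F}
The function $F$ is non-negative, $F(0,0,0)=0$, and $F\le W(1,0)$ wherever $d=0$. Each partial derivative of $F$ is non-increasing in every coordinate. The quantities $F_u$, $F_v$, $F_u+F_z$ and $F_z+F_v$ are non-negative.
\end{lemma}

\begin{proof}
For functions of $(r,v)$ write $D=\partial_v-\partial_r$. Define
\begin{align*}
P&=-DY=Z-\bigl(1+\tfrac v3\bigr)+3\int_{r+3v}^\infty(t-3v)^{-1/3}\psi'(t)\,dt,\\
N&=2rZ-Y+b.
\end{align*}
Lemma~\ref{lem:num}(b) gives $P\ge0$. Since $Z_r\le0$ and $\psi$ is non-decreasing, $rZ\le Y-b\le\frac32rZ$. In particular $N\ge0$.

The definition of $Z$ gives
\begin{equation}\label{eq:pde}
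rZ_v=Z+3rZ_r.
\end{equation}
It follows that $-DW=N+rP$. Indeed, both sides tend to $0$ as $r\to0$, and by (\ref{eq:pde}) and $P_r=Z_r-Z_v$ both have $r$-derivative $P$. Hence $W(1-t-v,v)$ is non-increasing in $t$ and in $v$, and $0\le W\le W(1,0)$. This proves the claims about the values of $F$.

On both sides of the plane $u-z=\gamma$, differentiating (\ref{eq:F}) gives
\[
F_u=Y,\qquad F_z=Y-2dZ,\qquad F_v=N+(r-d)P.
\]
So the gradient is continuous and $F_u,F_v\ge0$. Also
\[
F_u+F_z=2(Y-dZ)\ge0,\qquad F_z+F_v=b+(r-d)(2Z+P)\ge0.
\]

The gradient is continuously differentiable off finitely many planes, so it remains to show that all second derivatives are non-positive there. If $u-z<\gamma$, then $F_{uu}=F_{uz}=F_{zz}=-Z$ and $F_{uv}=F_{zv}=-P$. If $u-z>\gamma$, then
\begin{gather*}
F_{uu}=0,\qquad F_{uz}=-2Z,\qquad F_{uv}=-P,\\
F_{zz}=4dZ_r,\qquad F_{zv}=-P-2d(Z_v-Z_r).
\end{gather*}
All of these are non-positive. In both regions, (\ref{eq:pde}) gives
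\[
F_{vv}=DN-P+(r-d)DP=4rZ_r+b'+(r-d)DP.
\]
For fixed $(r,v)$ this is affine in $d\in[0,r]$. At $d=r$ it is non-positive by Lemma~\ref{lem:num}(c). For $d=0$, differentiate the formula for $P$ and use (\ref{eq:pde}) to obtain
\[
r\,DP=-Z-4rZ_r-\tfrac r3+3r\int_r^\infty t^{-4/3}\psi'(t+3v)\,dt\le-Z-4rZ_r+J(3v).
\]
Thus the value at $d=0$ is at most $b'+J(3v)-Z=1+\frac v3-Z\le0$. \qed
\end{proof}

\begin{theorem}\label{thm:hard}
Let $k\ge3$. Suppose that on every unit-cost instance of $k$-SC an algorithm finds, with probability at least a positive constant, a $k$-set of utility at least $0.57\tau$ and of arbitrary cost. Then it makes $e^{\Omega(n)}$ queries in the worst case. The same holds for every $0.57$-approximation algorithm for U$k$-SM.
\end{theorem}

\begin{proof}
Choose $\bo:\X\to\{1,2\}$ uniformly at random. Let $g_\bo(\bx)=F(u,z,v)$, where $(n+2)u$, $(n+2)z$ and $(n+2)v$ count the elements with $\bx(e)=\bo(e)$, $\bx(e)=3-\bo(e)$ and $\bx(e)\ge3$, respectively.

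By Lemma~\ref{lem:F}, $g_\bo$ is non-negative and orthant submodular, and $g_\bo(\bz)=0$. Neutral labels have non-negative marginals. Any two labels of an element that are not both neutral move the point $\xi=(u,z,v)$ by steps $h,h'$ along different axes. The point $\xi+h+h'$ is in the domain of $F$, and Lemma~\ref{lem:F} gives
\[
F(\xi+h)+F(\xi+h')-2F(\xi)\ge F(\xi+h+h')-F(\xi)\ge0.
\]
So $g_\bo$ is pairwise monotone, and hence $k$-submodular.

Let $\tau=g_\bo(\bo)$, which does not depend on $\bo$. We have $\tau\ge(\frac n{n+2}-\gamma)Y(1-\gamma,0)$. By Lemma~\ref{lem:num}(d), we can fix $\gamma>0$ so that $W(1,0)<0.5699\tau$ for all large $n$.

Let $g_0(\bx)=W(1,0)-W(1-u-z-v,v)$. This function does not depend on $\bo$, and it equals $g_\bo(\bx)$ unless $u-z>\gamma$. For fixed $\bx$, that event has probability at most $e^{-\gamma^2n/2}$ by Hoeffding's inequality.

Fix the random choices of an algorithm making at most $q$ queries, and run it with the oracle $g_0$. With probability at least $1-(q+1)e^{-\gamma^2n/2}$ over $\bo$, all its queries and its output have $u-z\le\gamma$. In that event the run on $g_\bo$ is identical, and the output has utility at most $W(1,0)<0.5699\tau$. Since $\tau\le\max g_\bo$, both claims follow. \qed
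\end{proof}

\section{The Offline Algorithm for Three and Four Labels}\label{sec:alg}

In this section $k\in\{3,4\}$ and $c=(1+\sigma)/2=0.7807\ldots$. We use the identities
\[
\sigma(1+c)=1,\qquad 1/c=1+\sigma/2,\qquad c^2=1-c/2.
\]
We first show that a randomized greedy step has room to spare unless the three largest marginals are nearly proportional to $(1,1,\sigma)$ and the optimal label is one of the top two. We then show that, in this remaining situation, either an independent random labelling beats $\sigma$, or its marginals reveal information about the optimal labels.

\subsection{The greedy rule}

Let $h$ be $k$-submodular with $h(\bz)=0$. We allow $h$ to take negative values. Fix a $k$-set $\bo$ that labels every element. As in \cite{ITY,WZ}, let $\bx^\bo$ be the $k$-set that agrees with $\bx$ on $E(\bx)$ and with $\bo$ elsewhere, and put
\[
\Lambda(\bx)=h(\bx^\bo)+c\,h(\bx).
\]
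For $e\notin E(\bx)$ let $y_i=\Delta_{e,i}h(\bx)$, $a_i=\Delta_{e,i}h((\bx^\bo)_{-e})$ and $o=\bo(e)$. Then $a_i\le y_i$, and $a_i+a_j\ge0$ for $i\neq j$. If the label of $e$ is drawn from a distribution $p$, the expected increase of $\Lambda$ is the \emph{slack}
\[
S=c\,p\cdot y+p\cdot a-a_o.
\]
So any procedure that labels all elements one at a time returns an $\bx$ with
\begin{equation}\label{eq:hybrid}
\Ex\,h(\bx)=\sigma\Bigl(h(\bo)+\Ex\sum_{\text{steps}}S\Bigr).
\end{equation}
Rename the labels of $e$ so that $y_1\ge\dots\ge y_k$. Define the \emph{weight} and the \emph{defect} of $e$ at $\bx$ by
\[
\omega=\max\{y_1,y_3/\sigma\},\qquad \phi=\omega-a_o+2\omega\cdot\mathbf 1[o\ge3].
\]
By Lemma~\ref{lem:WZ}, every marginal of $e$ at an extension of $\bx$ lies in $[-\omega,\omega]$. In particular $0\le\phi\le4\omega$.

For $k=3$, the distributions in the next lemma are those of Oshima \cite{Oshima}, with a different criterion for choosing between them. We need their extension to $k=4$ and the bound on the defect.

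\begin{lemma}\label{lem:rule}
There is a rule $y\mapsto p$, computable in constant time, for which $S\ge0$ always. Moreover, for every $\eta>0$ there is a constant $C$ such that $\phi\le CS+\eta\omega$ always.
\end{lemma}

\begin{proof}
If $y_1=0$, then $y=a=0$ and any $p$ will do. Otherwise scale so that $y_1=1$, and note that $y_2\ge0$. We shall have $p_1\ge\dots\ge p_k$. Put
\[
\ell_o=(1-p_o)y_o+(y_k)_+\max_{i\ne o}(2p_i+p_o-1)_+.
\]
We claim that
\begin{equation}\label{eq:loss}
S\ge c\,p\cdot y-\ell_o+(1-p_o)(y_o-a_o).
\end{equation}
This is clear if $a_i\ge0$ for all $i\ne o$. Suppose that $a_i=-\mu<0$ for some $i\ne o$. All other entries of $a$ are then at least $\mu$, so
\[
a_o-p\cdot a\le(1-p_o)a_o+\mu(2p_i+p_o-1).
\]
If $i\ne k$ then $\mu\le y_k$, and if $i=k$ then $2p_i+p_o\le1$. This proves (\ref{eq:loss}). We also record that
\begin{equation}\label{eq:low}
\ell_o\le(y_o)_+\max\{1-p_o,\,2p_1\}.
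\end{equation}

In each case below we choose $p$ and a number $L\ge\max_o\ell_o$. We show that the \emph{margin} $c\,p\cdot y-L$ is non-negative, and that it can tend to $0$ only if $(y_2,y_3)\to(1,\sigma)$. Let $\bar y=(1+y_2)/2$. When $k=3$, omit all terms with index $4$.

\emph{Case 1: $y_3\le\sigma\bar y$.} Let $A_i=y_i+(y_3)_+$ for $i=1,2$. Take
\[
p=\frac{(A_1,A_2,0,0)}{A_1+A_2},\qquad L=\frac{A_1A_2}{A_1+A_2}.
\]
Then $\ell_1\le A_1p_2=L$ and $\ell_2\le A_2p_1=L$. For $o\ge3$, (\ref{eq:low}) gives $\ell_o\le2(y_3)_+p_1\le L$. Further,
\[
L\le(A_1+A_2)/4\le c\bar y\le c\,p\cdot y.
\]
Equality throughout forces $(y_2,y_3)=(1,\sigma)$, and the margin is continuous on the compact region of this case.

\emph{Case 2: $k=4$, $y_4>0$ and $1/y_3+1/y_4<5/2$.} Here $y_4>2/3$. Take $L=3/\sum_iy_i^{-1}$ and $p_i=1-L/y_i$. This is a distribution, because $L\le3/(3+1/y_4)<y_4$. The inequality $2p_1+p_2\le1$ is equivalent to $2(1/y_3+1/y_4)\le4+1/y_2$, which holds. So $\ell_o=L$ for all $o$. By the Cauchy--Schwarz inequality, $p\cdot y=\sum_iy_i-4L\ge\frac43L$. The margin is therefore at least $\frac23(c-\frac34)>0$.

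\emph{Case 3: all other $y$.} Define $L_0\in[\frac14,\frac23]$ by
\[
\frac1{L_0}=\frac32+\frac{1-y_2}{y_2+y_3}.
\]
Let $\pi_i(L)=1-L/y_i$ if $y_i>L$, and $\pi_i(L)=0$ otherwise. Choose the least $L\ge L_0$ with $\pi_3(L)+\pi_4(L)\le L/2$. Since we are not in Case 2, $L\le\frac23$. Take
\[
p=\bigl(1-L,\ L/2,\ L/2-\pi_4(L),\ \pi_4(L)\bigr).
\]
Then $\ell_1=L$. The inequality $L\ge L_0$ is equivalent to
\begin{equation}\label{eq:L0}
y_2(1-L/2)+y_3(1-3L/2)\le L.
\end{equation}
This gives $\ell_2\le L$ and $2p_1y_3\le L$. Since $p_o\ge\pi_o(L)$ for $o\ge3$, (\ref{eq:low}) gives $\ell_o\le L$ for these labels too. The margin equals $cL(H-2-\sigma/2)$, where
\[
H=\frac1L+\frac{y_2+\tilde y}2,\qquad\tilde y=\frac{p_3y_3+p_4y_4}{L/2}.
\]
Note that $2+\sigma/2<2.281$. There are three possibilities.

Suppose that $L>L_0$. Then $\pi_3+\pi_4=L/2$. Also (\ref{eq:L0}) is strict, so $\pi_3<L/2$ and $\pi_4>0$. Hence $1/L=1/4+1/\mu$, where $\mu\le4/5$ is the harmonic mean of $y_3$ and $y_4$. As $y_2,\tilde y\ge\mu$, we get $H\ge1/4+1/\mu+\mu\ge2.3$.

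In the other two possibilities $L=L_0$, and so
\[
H=2+\frac{\tilde y}2+(1-y_2)\Bigl(\frac1{y_2+y_3}-\frac12\Bigr).
\]
If $p_4>0$, then $y_2,\tilde y>L$, and $H\ge\max\{2+L/2,\,L+1/L\}\ge2.29$.

If $p_4=0$, then $\tilde y=y_3$. Consider this expression for $H$ on the compact region $\sigma\bar y\le y_3\le y_2\le1$. It exceeds $2+\sigma/2$ when $y_3>\sigma$. When $y_3\le\sigma$ and $y_2<1$, the last bracket exceeds $\frac1{1+\sigma}-\frac12=\frac\sigma4$, so
\[
H>2+\tfrac\sigma4(1+y_2)+\tfrac\sigma4(1-y_2)=2+\tfrac\sigma2.
\]
The only remaining point is $(1,\sigma)$. This completes the cases and proves $S\ge0$.

If the last claim of the lemma failed, there would be a sequence with $y_1=1$, $S\to0$ and $\phi\ge\eta$. By (\ref{eq:loss}) the margins tend to $0$. Hence $(y_2,y_3)\to(1,\sigma)$, and along a subsequence $p$ tends to $(\frac12,\frac12,0,0)$ or $(\frac13,\frac13,\frac13,0)$. For $o\ge3$, (\ref{eq:low}) gives $\limsup\ell_o\le\sigma<\frac23\le\lim c\,p\cdot y$. So (\ref{eq:loss}) forces first $o\le2$ eventually, and then $a_o\to1$. As $\omega\to1$, we get $\phi\to0$, a contradiction. \qed
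\end{proof}

We call the rule of Lemma~\ref{lem:rule} the \emph{greedy rule}.

\subsection{Functions of three variables}

Call a continuously differentiable function $F$ on the simplex $\{u,z,v\ge0,\ u+z+v\le1\}$ \emph{admissible} if it has the following properties: $F(0,0,0)=0$; each partial derivative lies in $[-1,1]$ and is non-increasing in every coordinate; and any two different partial derivatives have a non-negative sum.

\begin{lemma}\label{lem:rigid}
There is a constant $\zeta\in(0,1)$ such that every admissible $F$ with $F(1,0,0)\ge1-\zeta$ has a point with $u=z$ at which $F>\sigma+\zeta$ or $F_u-F_z>\zeta$.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $F^j$ for a sequence $\zeta_j\to0$. For $0\le t\le1$ put
\begin{gather*}
\xi(t)=\bigl(\tfrac{ct}2,\tfrac{ct}2,(1-c)t\bigr),\qquad\xi^+(t)=\xi(t)+(1-t,0,0),\\
y_j(t)=\tfrac12(F^j_u+F^j_z)(\xi(t)),\qquad m_j(t)=F^j_v(\xi(t)).
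\end{gather*}
The functions $y_j$ and $m_j$ are bounded and non-increasing, and $0\le y_j\le1$. By the theorems of Arzel\`a--Ascoli and Helly, we may assume that $F^j\to F$ uniformly, and that $y_j\to y$ and $m_j\to m$ pointwise. Note that $F(1,0,0)=1$.

Each $F^j$ is concave along non-negative directions. We use the standard fact that derivatives of converging concave functions converge at every interior point where the limit is differentiable.

\emph{Step 1: the limit between $\xi$ and $\xi^+$.} The identity $c^2=1-c/2$ gives
\begin{multline*}
\frac d{dt}\bigl[F^j(\xi^+)+cF^j(\xi)\bigr]=c^2\bigl(y_j-F^j_u(\xi^+)\bigr)\\
+c(1-c)\bigl(m_j-F^j_v(\xi^+)\bigr)+\frac c2(F^j_z+F^j_v)(\xi^+).
\end{multline*}
Since $F^j_u(\xi^+)\le F^j_u(\xi)\le y_j+\zeta_j$, the first term is at least $-\zeta_j$. The other two are non-negative. The integral of the left side over $[0,1]$ is at most $(1+c)(\sigma+\zeta_j)-1+\zeta_j\le3\zeta_j$. So each of the three terms tends to $0$ in $L^1$ and, along a subsequence, almost everywhere.

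It follows that $F(\xi^+)+cF(\xi)=1$ for all $t$. Also, for almost every $t$ we have $F^j_v(\xi^+(t))\to m(t)$ and
\begin{equation}\label{eq:plane}
F\bigl(\xi(t)+(d,0,0)\bigr)=\int_0^t\bigl(cy+(1-c)m\bigr)+d\,y(t),\qquad0\le d\le1-t.
\end{equation}
Hence $(1-t)y(t)=1-(1+c)\int_0^t(cy+(1-c)m)$ almost everywhere. Because $y$ is monotone and the right side is continuous, this equation and (\ref{eq:plane}) hold for all $t\in(0,1)$. Thus $y$ is locally Lipschitz on $(0,1)$, and at continuity points of $m$,
\begin{equation}\label{eq:ode}
(1-t)y'=-\tfrac c2(y+m).
\end{equation}
As $y\ge0$, this forces $\lim_{t\to1}m(t)\le0$.

\emph{Step 2: the limit on a three-dimensional region.} Write
\[
[d,t,s]=\bigl(\tfrac{ct}2+d,\ \tfrac{ct}2,\ (1-c)s\bigr).
\]
Let $\mathcal R$ be the set of these points with $0<t\le s<1$ and $0\le d\le1-s+c(s-t)/2$. We claim that on $\mathcal R$,
\begin{equation}\label{eq:region}
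F([d,t,s])=c\int_0^ty+(1-c)\int_0^sm+d\,y(t).
\end{equation}
For $s=t$ this is (\ref{eq:plane}). For $t\le s'\le s$ we have $[d,t,s']\le\xi^+(s')$ coordinatewise, so $F^j_v([d,t,s'])\ge F^j_v(\xi^+(s'))$. Integrating over $s'$ and passing to the limit proves ``$\ge$'' in (\ref{eq:region}).

For the converse, fix $s$ and let $G(t)=F([0,t,s])$. Concavity in $u$, together with $F^j_u\le F^j_z+\zeta_j$ on $u=z$, gives in the limit
\begin{equation}\label{eq:upper}
F([d,t,s])\le G(t)+d\,G'(t)/c\quad\text{for almost every }t<s.
\end{equation}
The Lipschitz function $Q(t)=G(t)-c\int_0^ty-(1-c)\int_0^sm$ satisfies $Q\ge0$ and $Q(s)=0$. Comparing (\ref{eq:upper}) with the lower bound at $d=1-s$ gives $Q+(1-s)Q'/c\ge0$ almost everywhere. So $e^{ct/(1-s)}Q(t)$ is non-decreasing, and $Q=0$ on $(0,s]$. Now (\ref{eq:upper}) and continuity prove (\ref{eq:region}).

\emph{Step 3: a bound on $m$.} Let $t<s$ be continuity points of $m$ in $(0,1)$, and let $d=c(1-t)$. The point $[d,t,s]$ lies in the simplex. It dominates two interior points of $\mathcal R$: the point $\xi_1=[d,t,s']$ with $s'$ slightly larger than $t$, and the point $\xi_2=[d',t,s]$ with $d'>0$ small. Hence
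\[
F^j_z(\xi_1)+F^j_v(\xi_2)\ge(F^j_z+F^j_v)([d,t,s])\ge0.
\]
By (\ref{eq:region}) and (\ref{eq:ode}), $F_v(\xi_2)=m(s)$ and
\[
F_z(\xi_1)=y(t)+2d\,y'(t)/c=(1-c)y(t)-c\,m(t).
\]
Letting $j\to\infty$ and then $s\to1$, we obtain $m(t)\le(1/c-1)y(t)\le\sigma/2$.

\emph{Step 4: the contradiction.} For such a $t$ and $0\le\lambda\le1-t$, let
\[
\theta(\lambda)=\xi(t)+\lambda(\tfrac12,\tfrac12,0),\qquad\theta^+(\lambda)=\xi^+(t)+\lambda(-\tfrac12,\tfrac12,0).
\]
Since $\theta^+\ge\theta\ge\xi(t)$ and $F^j_z\ge-F^j_v$,
\[
\frac d{d\lambda}F^j(\theta^+)\ge-\frac12(F^j_u+F^j_v)(\theta^+)\ge-\frac12\Bigl(\frac d{d\lambda}F^j(\theta)+\zeta_j+m_j(t)\Bigr).
\]
The two paths end at the same point, where $u=z$ and hence $F\le\sigma$. Integrating and passing to the limit gives
\[
\tfrac32\sigma\ge F(\xi^+(t))+\tfrac12F(\xi(t))-\tfrac\sigma4.
\]
Letting $t\to0$ yields $\sigma\ge\frac47$, which is false. \qed
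\end{proof}

\subsection{The algorithm}

With $\zeta$ from Lemma~\ref{lem:rigid}, set
\[
\eta=\zeta/20,\qquad\nu=\eta^2/24,\qquad\kappa=\nu\eta/2.
\]
Algorithm~\ref{AL1} is meant for instances of small total defect. It samples independent labellings and uses their marginals to guess the optimal labels. It follows the guesses on a small random part of the ground set and finishes greedily. Algorithm~\ref{AL2} calls it from every state of a greedy run.

\begin{algorithm}[htb]
\caption{}\label{AL1}
\begin{algorithmic}[1]
\REQUIRE a $k$-submodular function $h$ on a set $R$, with $h(\bz)=0$
\STATE For each $e\in R$, sort its labels by their marginals at $\bz$, and let $\omega_e$ be its weight at $\bz$. Keep these label names and weights below.
\FOR{all multiples $z,v\ge0$ of $\zeta/(24|R|)$ with $2z+v\le1$}
\STATE Draw $\bx$: independently, each element gets label $1,2,3$ with probabilities $z,z,v$, and is otherwise unselected.
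\STATE For each $e$, draw a guess $\bt(e)\in\{1,2\}$, equal to $1$ with probability $\frac12+\bigl(\Delta_{e,1}h(\bx_{-e})-\Delta_{e,2}h(\bx_{-e})\bigr)/(4\omega_e)$, where $0/0=0$.
\STATE Put each element into $U$ independently with probability $\nu$. Set $\bs:=\bz$.
\FOR{$e\in U$, in a fixed order of $R$}
\STATE Add $e$ to $\bs$ with label $\bt(e)$ if $\Delta_{e,\bt(e)}h(\bs)\ge(1-\eta)\omega_e$, and with label $3-\bt(e)$ otherwise.
\ENDFOR
\STATE Extend $\bs$ to all of $R$ by the greedy rule. Record $\bx$ and $\bs$.
\ENDFOR
\RETURN the best recorded $k$-set
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{}\label{AL2}
\begin{algorithmic}[1]
\REQUIRE $g$
\STATE Label $\X$ by the greedy rule in uniformly random order. Let $\bx_j$ be the $k$-set after $j$ steps.
\FOR{$j=0,\dots,n-1$}
\STATE Run Algorithm~\ref{AL1} on $h_j(\bs)=g(\bx_j\sqcup\bs)-g(\bx_j)$ with ground set $R_j=\X\setminus E(\bx_j)$. Let $\bs_j$ be its output.
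\ENDFOR
\RETURN the best of $\bx_n$ and the $k$-sets $\bx_j\sqcup\bs_j$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithms \ref{AL1} and \ref{AL2}}

\begin{lemma}\label{lem:sub}
In Algorithm~\ref{AL1}, let $\Omega=\sum_{e\in R}\omega_e$. If some $\bo:R\to\{1,2\}$ has $h(\bo)\ge(1-\kappa)\Omega$, then the output has expected value at least $(\sigma+\kappa)\Omega$.
\end{lemma}

\begin{proof}
If $\Omega=0$ then $h=0$, so assume $\Omega=1$. Let $F(u,z,v)$ be the expected value of $h(\bx)$ when each $e$ independently gets label $\bo(e)$, $3-\bo(e)$ or $3$ with probabilities $u,z,v$, and is otherwise unselected. Then $F_u=\sum_e\Ex\,\Delta_{e,\bo(e)}h(\bx_{-e})$, and similarly for $F_z$ and $F_v$. By Lemma~\ref{lem:WZ}, $F$ is admissible. Its second derivatives are at most $2|R|$ in absolute value.

Round the point given by Lemma~\ref{lem:rigid} down to the grid of the algorithm. At the resulting point $(z,z,v)$ we have $F\ge\sigma+\zeta/2$ or $F_u-F_z\ge\zeta/2$. In the first case the recorded $\bx$ suffices. In the second case, let $\chi_e=1$ if $\bt(e)=\bo(e)$ and $\chi_e=-1$ otherwise. Then
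\begin{equation}\label{eq:advice}
\Ex\sum_e\omega_e\chi_e=\tfrac12(F_u-F_z)\ge5\eta.
\end{equation}

For every $e\in R$, let $y_e^*$ be the marginal of $(e,\bo(e))$ at the $k$-set built from the members of $U$ that precede $e$. For $e\in U$ with chosen label $i$, we claim that the slack $S_e=cy_i+a_i-a_o$ satisfies
\begin{equation}\label{eq:step}
S_e\ge c(\chi_e-\eta)\omega_e-\frac4\eta(\omega_e-y_e^*).
\end{equation}
If $y_e^*<(1-\eta)\omega_e$, this follows from $S_e\ge-3\omega_e$. Otherwise a guess is overruled only when it is wrong, and $y_i\ge(1-\eta)\omega_e$. If $i=o$, then $S_e\ge c(1-\eta)\omega_e$. If $i\ne o$, then $\chi_e=-1$ and $a_i\ge-a_3\ge-\sigma\omega_e$, so
\[
S_e\ge c(1-\eta)\omega_e-(1+\sigma)\omega_e=c(-1-\eta)\omega_e.
\]
As $y_e^*\le\omega_e$, this proves (\ref{eq:step}).

Let $\bs$ be the $k$-set just after $U$ has been labelled, and let $\omega(U)=\sum_{e\in U}\omega_e$. By orthant submodularity,
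\[
\sum_{e\notin U}y_e^*\ge h(\bs^\bo)-h(\bs)\ge h(\bo)-3\omega(U).
\]
Thus $\sum_{e\notin U}(\omega_e-y_e^*)\le\kappa+2\omega(U)$. The variable $y_e^*$ is independent of the event $e\in U$, so
\[
\Ex\sum_{e\in U}(\omega_e-y_e^*)=\frac\nu{1-\nu}\,\Ex\sum_{e\notin U}(\omega_e-y_e^*)\le2\nu(\kappa+2\nu)\le6\nu^2.
\]
Since $U$ is independent of the guesses, (\ref{eq:advice}) and (\ref{eq:step}) give
\[
\Ex\sum_{e\in U}S_e\ge4c\nu\eta-24\nu^2/\eta\ge2\nu\eta=4\kappa.
\]
All later steps have non-negative slack. By (\ref{eq:hybrid}), the recorded $\bs$ has expected value at least $\sigma(1+3\kappa)\ge\sigma+\kappa$. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
There is an absolute constant $\delta>0$ such that, for $k\in\{3,4\}$, Algorithm~\ref{AL2} is a polynomial-time $(\sigma+\delta)$-approximation for U$k$-SM.
\end{theorem}

\begin{proof}
The algorithm makes $O(n^4)$ queries and runs in polynomial time. Let $\bo$ be a maximizer that labels every element, let $\OPT=g(\bo)$, and write the expected value of the output as $\sigma\,\OPT+\Gamma$. Let $S_j\ge0$ be the slack of step $j$ in Line~1. By (\ref{eq:hybrid}),
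\begin{equation}\label{eq:total}
\Ex\,\Lambda(\bx_j)\ge\OPT,\qquad\sum_j\Ex\,S_j\le\Gamma/\sigma\le2\Gamma.
\end{equation}

Condition on the first $j$ steps. Let $\Omega_j$ and $\Phi_j$ be the total weight and the total defect of $R_j$ at $\bx_j$, and let $\bo_j$ be the restriction of $\bo$ to $R_j$. Write $a_{e,o}$ for the quantity $a_o$ of element $e$. Orthant submodularity gives
\[
\sum_{e\in R_j}a_{e,o}\le h_j(\bo_j)\le\Omega_j.
\]
Whenever the label of $e$ in $\bo_j$ is not one of its top two, replace it by the top label. Each replacement loses at most twice the weight of $e$, so the resulting labelling has $h_j$-value at least $\Omega_j-\Phi_j$.

The conditional expectation of $g(\bx_n)$ is at least $g(\bx_j)+\sigma h_j(\bo_j)=\sigma\Lambda(\bx_j)$. If $\Phi_j\le\kappa\Omega_j$, then by Lemma~\ref{lem:sub} that of $g(\bx_j\sqcup\bs_j)$ is at least $\sigma\Lambda(\bx_j)+\kappa\Omega_j$. In either case, the output has conditional expectation at least $\sigma\Lambda(\bx_j)+\kappa\Omega_j-\Phi_j$.

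Let $C$ be the constant that Lemma~\ref{lem:rule} gives for the error $\kappa/2$. The next element is uniform in $R_j$, so
\begin{equation}\label{eq:gamma}
\Gamma\ge\Ex[\kappa\Omega_j-\Phi_j]\ge\frac\kappa2\,\Ex\,\Omega_j-Cn\,\Ex\,S_{j+1}.
\end{equation}
Let $A$ be the average of $\Ex\,\Omega_j$ over $0\le j<\lceil n/2\rceil$. Averaging (\ref{eq:gamma}) and using (\ref{eq:total}) gives $(1+4C)\Gamma\ge\kappa A/2$.

It remains to bound $A$ from below. For $j<\lceil n/2\rceil$ we have
\[
\Ex\,g(\bx_j)\le\sum_{i<j}\frac{\Ex\,\Omega_i}{n-i}\le A,
\]
and therefore
\[
\Ex\,\Omega_j\ge\Ex\,h_j(\bo_j)=\Ex\,\Lambda(\bx_j)-(1+c)\,\Ex\,g(\bx_j)\ge\OPT-2A.
\]
So $A\ge\OPT/3$, and the theorem holds with $\delta=\kappa/(6+24C)$. \qed
\end{proof}

\section{The One-Pass Streaming Algorithm}\label{sec:stream}

We now return to $k$-SC, with any $k\ge2$. Like the one-pass algorithm of \cite{Wang}, Algorithm~\ref{AL3} receives an upper bound $B$ on the optimal cost and uses density thresholds. Following Crawford's approach for $k=1$ \cite{Craw}, it keeps several solutions with disjoint supports and finally solves an unconstrained problem on their union. The additional point for $k\ge2$ is that stored labels may conflict with optimal ones.

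Let $\mathcal A$ be a polynomial-time algorithm for U$k$-SM with expected ratio $\rho$. The \emph{guesses} are the numbers $B,B/2,B/4,\dots$. Each guess has $q=\lceil3/\epsilon\rceil$ $k$-sets of its own, created empty when first needed.

\begin{algorithm}[htb]
\caption{\textbf{Single-pass Algorithm}}\label{AL3}
\begin{algorithmic}[1]
\REQUIRE $\tau$, $B$, $\mathcal A$ and $\epsilon\in(0,\rho/3)$
\FOR{each arriving element $e$}
\FOR{each guess $\lambda\ge w(e)$ whose $k$-sets $\bx_1,\dots,\bx_q$ all have utility below $\tau$}
\STATE If $\Delta_{e,i}g(\bx_j)\ge\epsilon\tau w(e)/\lambda$ for some $(i,j)$, choose one such pair and set $\bx_j:=\bx_j\sqcup(e,i)$.
\ENDFOR
\ENDFOR
\FOR{each guess $\lambda$ that was used}
\STATE Run $\mathcal A$ independently $\lceil2/\epsilon\rceil$ times on $g$ restricted to $K_\lambda=\bigcup_jE(\bx_j)$.
\STATE Let $\bs_\lambda$ be the best of these outputs and $\bx_1,\dots,\bx_q$.
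\ENDFOR
\RETURN $\bs_\lambda$ for the least $\lambda$ with $g(\bs_\lambda)\ge(\rho-3\epsilon)\tau$, or $\bz$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:kernel}
Every guess satisfies $w(K_\lambda)\le8\lambda/\epsilon^2$. If $\lambda$ is at least the optimal cost, then some $k$-set supported in $K_\lambda$ has utility at least $(1-2\epsilon)\tau$.
\end{lemma}

\begin{proof}
Before its last insertion, $\bx_j$ has utility below $\tau$, and hence cost below $\lambda/\epsilon$. So $w(K_\lambda)\le q(1+1/\epsilon)\lambda\le8\lambda/\epsilon^2$.

For the second claim we may assume that no $\bx_j$ reaches $\tau$. Let $\bo$ be an optimal solution, $O=E(\bo)$ and $N_j=E(\bx_j)\setminus O$. Let $C_j$ be the set of elements that have different nonzero labels in $\bo$ and $\bx_j$.

Label the elements of $O$ as in $\bo$, and those of each $N_j$ as in $\bx_j$. With these labels, $g$ defines a non-negative submodular set function $f$ on $O\cup K_\lambda$. The sets $C_j$ are pairwise disjoint, and so are the sets $N_j$. Therefore
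\[
\sum_jf(O\setminus C_j)\ge(q-1)f(O),\qquad\sum_jf(O\cup N_j)\ge(q-1)f(O).
\]
Let $\bo_j$ agree with $\bx_j$ on $E(\bx_j)$ and with $\bo$ elsewhere. By the $k$-submodularity of $g$ and then the submodularity of $f$,
\begin{align*}
g(\bo_j)+g(\bo)&\ge f(O\setminus C_j)+f\bigl((O\setminus C_j)\cup N_j\bigr)\\
&\ge2f(O\setminus C_j)+f(O\cup N_j)-f(O).
\end{align*}
Summing over $j$ gives $\sum_jg(\bo_j)\ge(q-3)g(\bo)$. So $g(\bo_j)\ge(1-\epsilon)\tau$ for some $j$.

Each $e\in O\setminus K_\lambda$ was refused by $\bx_j$. Its marginals at extensions of $\bx_j$ are thus below $\epsilon\tau w(e)/\lambda$. Deleting all these elements from $\bo_j$ loses at most $\epsilon\tau$. \qed
\end{proof}

\begin{theorem}\label{thm:stream}
Algorithm~\ref{AL3} is a one-pass polynomial-time $(16/\epsilon^2,\rho-3\epsilon)$-bicriteria algorithm for $k$-SC. The elements it stores have total cost at most $16B/\epsilon^2$. On the arrival of $e$ it makes $O\bigl(\frac k\epsilon\log(2+B/w(e))\bigr)$ queries.
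\end{theorem}

\begin{proof}
Let $\bo$ be optimal, and consider the guess with $w(\bo)\le\lambda<2w(\bo)$. By Lemma~\ref{lem:kernel}, the maximum $M$ of $g$ on $K_\lambda$ is at least $(1-2\epsilon)\tau$. A run of $\mathcal A$ has value at most $M$ and mean at least $\rho M$, so it reaches $(\rho-\epsilon)M\ge(\rho-3\epsilon)\tau$ with probability at least $\epsilon$. Some run does so with probability at least $1-e^{-2}>2/3$.

In that event the output comes from a guess no larger than $\lambda$, and it costs at most $16w(\bo)/\epsilon^2$. The storage bound follows by summing Lemma~\ref{lem:kernel} over the guesses. Each guess $\lambda\ge w(e)$ spends $O(kq)$ queries on $e$. \qed
\end{proof}

With unit costs, Algorithm~\ref{AL3} stores $O(B/\epsilon^2)$ elements, however long the stream is. We can now combine the three parts.

\begin{theorem}\label{thm:main}
For every $k\ge2$ we have $\beta_k=\rho_k$. Given $B$, every smaller utility fraction is attainable in one pass with a constant cost ratio. For $k\in\{3,4\}$,
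\[
\frac{\sqrt{17}-3}2<\beta_k\le0.57.
\]
The best fraction for monotone functions is $\frac k{2k-1}$, and it equals $\beta_k$ if and only if $k\ge5$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:stream} gives $\beta_k\ge\rho_k$ and the one-pass claim. The reverse inequality is the reduction of \cite{Craw,Wang}. If $M$ is the largest value of a single labelled element, then $M\le\max g\le nM$. Run the bicriteria algorithm several times for each $\tau=(1+\epsilon)^jM$ in this range, stopping it at its time bound, and keep the best output. This solves U$k$-SM with a ratio arbitrarily close to $\beta$.

Both reductions preserve monotonicity, so Theorem~\ref{thm:known} gives the monotone value and the cases $k=2$ and $k\ge5$. For $k=3,4$, apply Theorems~\ref{thm:hard} and~\ref{thm:alg}, and note that $0.57<\frac47<\frac35$. \qed
\end{proof}

\section{Conclusion}

The utility attainable in $k$-submodular cover, offline or in one pass, is the optimal ratio for unconstrained maximization. It is smaller for non-monotone than for monotone functions precisely when $k\in\{2,3,4\}$. For $k=3,4$ it lies in an interval of length less than $0.009$ and equals neither of the two previously known bounds. Its exact value remains open, as does the question of whether $\beta_3=\beta_4$. Both of our bounds come from functions of the fractions of correct, wrong and neutral labels, so it is natural to ask whether the extremal problem for these functions determines the answer.

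\end{document}
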